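# Harmonizing Local and Centralized Trajectories: The Round Complexity of Nonconvex Federated Optimization in Finite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. analyze federated optimization with $\beta$-smooth clients, bounded gradient noise and $B$-bounded dissimilarity. Their main theorem bounds the squared gradient norm after $T$ rounds by an $O(1/T)$ term plus a constant. Other guarantees for this setting need order $\beta\Delta/\varepsilon^2$ rounds or more to reach an $\varepsilon$-stationary point from initial gap $\Delta$, however many local steps are taken. We break this barrier under the same assumptions. In dimension $d$, with polynomial local computation and $B^2$ at most of the order of the cohort size,
$$O\Big(\min\{1,\;d(B^2-1)\}\,\frac{\beta\Delta}{\varepsilon^2}+\log\frac{\beta\Delta}{\varepsilon^2}\Big)$$
rounds suffice. The method adds noise that brings the law of a client's whole local trajectory close to that of a centralized one. We also prove a lower bound for all randomized algorithms that matches up to logarithmic factors. It holds for sufficiently many clients, even when $d$ is only a small power of $\beta\Delta/\varepsilon^2$.

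## 1 Introduction

Federated Learning (FL) [McMahan et al., 2017] tries to save communication by letting clients take many steps between rounds. This works only while local training resembles training on the pooled data. HaFedHo [Lu et al.] pursues that goal by adding a Taylor correction to each local objective. Its analysis assumes that, at every point, the mean squared client gradient is at most $B^2$ times the squared global gradient.

When $B=1$, all clients have the same gradient, and one of them can solve the problem alone. One might expect the number of rounds to fall as $B$ approaches $1$. To our knowledge, no published nonconvex guarantee shows this uniformly in the number of clients. The obstacle is adaptivity. The assumption makes most clients accurate at each *fixed* point, but a client chooses its iterates using its own gradients. It can therefore walk into the region where it is inaccurate.

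We determine the cost of this adaptivity. Write $\delta^2=B^2-1$ and $K=\beta\Delta/\varepsilon^2$. Our contributions are:

- **Trajectory error.** With suitable dithering, a client's trajectory stays close in total variation to a centralized trajectory for order $1/(d\delta^2)$ steps (Theorem 1).
- **Convergence.** This gives $O(d\delta^2K+\log K)$ rounds with one stateless client per round and enough local computation. Neither convexity nor Hessian similarity is needed (Theorem 2).
- **Optimality.** Every randomized algorithm needs $\tilde\Omega(\min\{1,d\delta^2\}K)$ rounds, even with exact gradients and full participation (Theorem 3). Thus the exponents of $d$, $\delta$ and $K$ are all optimal.

## 2 Preliminaries

### 2.1 Federated Learning

The objective is $\Gamma(w)=\frac1n\sum_{i=1}^n f_i(w)$ on $\mathbb R^d$. The initial point $w^0=0$ satisfies $\Gamma(w^0)-\inf\Gamma\le\Delta$.

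In each round, $m$ clients are sampled uniformly, independently of the past. Each receives a message from the server, makes at most $\lambda$ adaptive stochastic gradient queries to its own objective, and replies. Messages are unrestricted, and the problem parameters are known. The goal is an output $\hat w$ with $\mathbb E\|\nabla\Gamma(\hat w)\|^2\le\varepsilon^2$. We assume $K\ge2$.

### 2.2 Data-centralized Training

Our reference process is clipped gradient descent with bounded dithering. Put
$$\operatorname{clip}(g)=\frac{g}{\max\{\|g\|,\varepsilon\}},\qquad r=\frac{\varepsilon}{4\beta},\qquad \rho=\frac1{10\sqrt d}.$$
Let $\varphi(\xi)=\prod_{a=1}^d\rho^{-1}\cos^2\big(\pi\xi_a/(2\rho)\big)$ on $[-\rho,\rho]^d$, and $\varphi=0$ elsewhere. This is a probability density, and its samples have norm at most $1/10$. The centralized process is
$$x_{l+1}=x_l-rv_l,\qquad v_l=\operatorname{clip}(\nabla\Gamma(x_l))+\xi_l,\qquad \xi_l\overset{\text{iid}}\sim\varphi. \tag{1}$$

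## 3 Related Works

**Guarantees under Gradient Dissimilarity.** FedProx [Li et al., 2020] was analyzed under $B$-dissimilarity, and the FedAvg bound of Karimireddy et al. [2020] contains a term of order $B^2K$. Theorem 2 of Lu et al. has the form $\Delta/(TC_G)+C_\Sigma/C_G$. Momentum [Cheng et al., 2024] and a recent analysis of FedAvg [Wang et al., 2026] dispense with dissimilarity, but their round bounds remain at least of order $K$. With a large local budget and $\delta^2\le m$, minibatch SGD needs $O(K)$ rounds. This is the baseline we improve.

**Savings from Stronger Similarity.** Local steps help under a heterogeneity bound that holds for *every* client [Woodworth et al., 2020, convex case], and under Hessian similarity [Patel et al., 2022; Tovmasyan et al., 2026]. We assume only a first-order bound averaged over clients.

**Lower Bounds.** For additive heterogeneity $\zeta$, the heterogeneity term in the lower bound of Patel et al. [2022] is at most $\zeta^2/\varepsilon^2$ rounds, which is vacuous when $\zeta<\varepsilon$. Our construction uses the gated chains and random rotations of Carmon et al. [2020], and smoothed progress indicators in the style of Arjevani et al. [2023]. Peng et al. [2026] also gate on a direction whose description is spread over components. Bubeck and Mikulincer [2020] study dimension dependence for a single objective.

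**Stability under Adaptivity.** Using noise to control adaptive choices comes from adaptive data analysis [Dwork et al., 2015; Feldman and Steinke, 2018]. The squared-cosine density is the classical minimizer of Fisher information on an interval [Bickel, 1981]. Appendix A proves a one-sided form of the Hellinger chain inequality of Jayram [2009]. Selecting the best of several runs follows Ghadimi and Lan [2013].

## 4 Methodology

### 4.1 Motivation

Call a direction $v$ *sound* at $x$ if $\|v-\operatorname{clip}(\nabla\Gamma(x))\|\le 3/10$. Sound directions make progress on $\Gamma$, whoever computes them.

**Proposition 1.** *Let $\Gamma$ be $\beta$-smooth, $\|v\|\le1.1$ and $G=\|\nabla\Gamma(x)\|$. Then*
$$\Gamma(x-rv)-\Gamma(x)\le-\tfrac r2(G-\varepsilon)+2rG\cdot\mathbf 1\{v\text{ is not sound at }x\}.$$

*Proof.* By smoothness, the left side is at most $-r\langle\nabla\Gamma(x),v\rangle+r\varepsilon/4$. The inner product is always at least $-1.1G$. For sound $v$, it is at least $\min\{G,G^2/\varepsilon\}-0.3G\ge0.7G-\varepsilon/4$. ∎

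It remains to make one client produce a long sound path, and to detect the occasions when it fails.

### 4.2 Dithered Relay: The Proposed Method

Fix a horizon $k\le\lambda$. Let $\hat g_i(x)$ be the average of $M=\lfloor\lambda/k\rfloor$ fresh stochastic gradients of $f_i$ at $x$.

> **Algorithm 1: Dithered Relay**
>
> **Input:** $w^0$, horizon $k$, number of iterations $S$.
>
> Perform three independent runs from $w^0$. In each run, for $t=0,\dots,S-1$:
>
> 1. *Proposal round.* A sampled client $i$ takes $k$ steps of (1) from $x_0=w^t$, using $\hat g_i$ in place of $\nabla\Gamma$. It uploads the path.
> 2. *Verification round.* An independently sampled client $j$ accepts the path if $\|v_l-\operatorname{clip}(\hat g_j(x_l))\|\le1/5$ for all $l<k$.
> 3. Set $w^{t+1}=x_k$ if the path is accepted, and $w^{t+1}=w^t$ otherwise.
>
> The run's candidate is a uniformly random point $x_l$, $l<k$, of a uniformly random accepted path. If no path was accepted, the candidate is $w^0$.
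>
> Estimate the gradient at each candidate by averaging $\hat g_i$ over $S$ further rounds.
>
> **Output:** the candidate with the smallest estimated gradient norm.

### 4.3 Theoretical Analysis

We use the three assumptions of Lu et al.

**Assumption 1 (Bounded Dissimilarity).** For all $w$, $\frac1n\sum_i\|\nabla f_i(w)\|^2\le B^2\|\nabla\Gamma(w)\|^2$. Equivalently, $\frac1n\sum_i\|\nabla f_i(w)-\nabla\Gamma(w)\|^2\le\delta^2\|\nabla\Gamma(w)\|^2$.

**Assumption 2 (Bounded Variance).** Each query uses a fresh sample and returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$.

**Assumption 3 (Lipschitz Smoothness).** Each $\nabla f_i$ is $\beta$-Lipschitz.

Put $\kappa^2=\delta^2+\sigma^2/(M\varepsilon^2)$ and $\nu=\sigma/(\varepsilon\sqrt\lambda)$.

**Definition 1 (Trajectory Error).** Fix $x_0$. Let $\mathbb P_i$ be the law of the path proposed by client $i$, and let $\mathbb P_\star$ be the law of $k$ steps of (1). The trajectory error is $\Theta_k=\frac1n\sum_i\mathrm{TV}(\mathbb P_i,\mathbb P_\star)^2$.

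**Theorem 1 (Trajectory Error Bound).** *Under Assumptions 1 and 2, $\Theta_k\le4000\,dk\kappa^2$.*

*Proof.* Appendix A. ∎

**Analysis.** Lu et al. bound the error of a single gradient estimate. Theorem 1 instead controls the law of a whole adaptive trajectory. Distances between iterates can grow exponentially in $k$ on nonconvex objectives, but this bound grows only linearly.

**Theorem 2 (Convergence).** *Let Assumptions 1–3 hold.*

*(a) Suppose $1\le k\le\min\{K,\lambda\}$ and $dk\kappa^2\le10^{-5}$. Algorithm 1 with $S=\lceil K/k+16\ln K\rceil$ uses $9S$ rounds and satisfies $\mathbb E\|\nabla\Gamma(\hat w)\|^2\le(128\varepsilon)^2$.*

*(b) For all parameter values, Algorithm 1 or minibatch SGD attains $\mathbb E\|\nabla\Gamma(\hat w)\|^2\le\varepsilon^2$ in*
$$T=O\left(\log K+K\left[\min\Big\{1,\;d\delta^2+\sqrt d\,\nu+\frac1\lambda\Big\}+\frac{\delta^2+\nu^2}{m}\right]\right)$$
*rounds.*

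*Proof.* Appendix B. ∎

**Theorem 3 (Lower Bound).** *For every integer $h\ge1$ there is a constant $C_h$ with the following property. Let $\delta>0$ and $\ell=\ln(dn\lambda K)$, and suppose that*
$$n\ge\frac{C_h\ln^2d}{\min\{1,\delta^2\}},\qquad d\ge C_h\,\ell^2K^{1/h}. \tag{2}$$
*If a randomized $T$-round algorithm attains $\mathbb E\|\nabla\Gamma(\hat w)\|^2\le\varepsilon^2$ on every instance in $\mathbb R^d$ satisfying Assumptions 1–3 with gap at most $\Delta$, then*
$$T+1\ge\frac{\min\{1,d\delta^2\}\,K}{C_h\,\ell^6}.$$
*This holds even if $\sigma=0$, $m=n$, and queries also return function values.*

*Proof.* Appendix C. ∎

**Corollary 1 (Round Complexity).** *Fix $h$. Assume (2), $\delta^2\le m$ and $\lambda\ge K+dK^2\sigma^2/\varepsilon^2$. Up to powers of $\ell$, the minimax number of rounds is*
$$\tilde\Theta\Big(1+\min\{1,\,d(B^2-1)\}\,\frac{\beta\Delta}{\varepsilon^2}\Big).$$

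*Proof.* Each of $1/\lambda$, $\sqrt d\,\nu$ and $\nu^2$ is at most $1/K$, and $\delta^2/m\le\min\{1,d\delta^2\}$. Apply Theorems 2 and 3. ∎

**Analysis.** For example, if $d\delta^2=K^{-1/2}$, the round count falls from $O(K)$ to $\tilde\Theta(\sqrt K)$. The condition on $n$ in (2) is necessary up to logarithms. If $n\delta^2\le1/4$, every client gradient has relative error at most $1/2$, and one client can run gradient descent alone.

## 5 Limitations and Future Work

**Range of the Improvement.** The gain over minibatch SGD occurs when $d(B^2-1)$ is small and the local budget is large. Theorem 3 shows that, under (2), the first restriction is unavoidable for any polynomial saving below $K$ rounds. We do not claim optimality for $\delta^2\gg m$, for constant $d$, or in the dependence on $\lambda$ and $\sigma$.

**Algorithm and Message Size.** The upper bound concerns a new algorithm, while the lower bound also covers HaFedHo. A proposal contains $k$ vectors, so Algorithm 1 saves rounds but not total bits. We report no experiments.

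## 6 Conclusion

Under bounded dissimilarity, a client can imitate centralized training for about $1/(d(B^2-1))$ steps. Dithering and verification turn this horizon into a proportional saving in rounds. Under (2), no algorithm improves on that saving by more than logarithmic factors.

## Supplementary Material

### A Proof of Theorem 1

Write $u(x)=\operatorname{clip}(\nabla\Gamma(x))$. Since $g\mapsto\max\{\|g\|,\varepsilon\}$ is 1-Lipschitz,
$$\|\operatorname{clip}(g')-\operatorname{clip}(g)\|\le\frac{2\|g'-g\|}{\max\{\|g\|,\varepsilon\}}.$$
Assumptions 1 and 2 therefore give, at every fixed $x$,
$$\frac1n\sum_i\mathbb E\|\operatorname{clip}(\hat g_i(x))-u(x)\|^2\le4\kappa^2. \tag{3}$$

**One step.** The function $\psi=\sqrt\varphi$ is Lipschitz and compactly supported. Its partial derivatives are orthogonal in $L^2$, each with squared norm $\pi^2/(4\rho^2)\le250d$. Integrating along a translation gives
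$$\|\psi(\cdot-v)-\psi\|_2^2\le\|\langle v,\nabla\psi\rangle\|_2^2\le250d\|v\|^2.$$

Let $p_x$ and $q_{i,x}$ be the densities of the next direction at $x$ for the centralized process and for client $i$. Put $H_i(x)=\int(\sqrt{p_x}-\sqrt{q_{i,x}})^2$. The density $q_{i,x}$ is a mixture of translates of $\varphi$, and squared Hellinger distance is convex. Hence (3) yields
$$\frac1n\sum_iH_i(x)\le1000\,d\kappa^2\qquad\text{for all }x. \tag{4}$$

**Many steps.** All expectations in this paragraph are under $\mathbb P_\star$. Let $s_l=\sqrt{q_{i,x_l}(v_l)/p_{x_l}(v_l)}$ and $Y_l=\prod_{j<l}s_j$. Conditionally on the past,
$$\mathbb E(1-s_l)=H_i(x_l)/2,\qquad \mathbb E(1-s_l)^2\le H_i(x_l).$$
For $0\le y\le1$, expanding $1-ys_l=(1-y)+y(1-s_l)$ gives
$$\mathbb E(1-ys_l)_+^2\le(1-y)^2+yH_i(x_l).$$
For $y>1$, we have $(1-ys_l)_+\le|1-s_l|$, so the same expectation is at most $H_i(x_l)$. Taking $y=Y_l$ and summing,
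$$\mathbb E(1-Y_k)_+^2\le\mathbb E\sum_{l<k}H_i(x_l).$$
Since $\mathrm{TV}(\mathbb P_i,\mathbb P_\star)=\mathbb E(1-Y_k^2)_+\le2\,\mathbb E(1-Y_k)_+$, we obtain
$$\mathrm{TV}(\mathbb P_i,\mathbb P_\star)^2\le4\,\mathbb E\sum_{l<k}H_i(x_l).$$
The law $\mathbb P_\star$ does not depend on $i$. We may therefore average over $i$ inside the expectation and apply (4). ∎

### B Proof of Theorem 2

Write $G(x)=\|\nabla\Gamma(x)\|$. Every proposed direction has norm at most $1.1$, so one step changes $G$ by at most $\varepsilon$.

**Acceptance.** Condition on the history before iteration $t$. Under $\mathbb P_\star$, every direction satisfies $\|v_l-u(x_l)\|\le1/10$. By Theorem 1, the proposed path has this property with probability at least $1-\sqrt{0.04}=0.8$.

The verifier is independent of the path. By (3), its clipped estimate at any given path point errs by more than $1/10$ with probability at most $400\kappa^2$. This has two consequences.

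- The path is accepted with probability at least $0.8-400k\kappa^2\ge3/4$.
- A path containing an unsound direction is accepted with probability at most $400\kappa^2$, because the verifier must err at the first such direction.

**Descent.** Let $Z_t=\mathbf 1\{\text{accepted}\}\sum_{l<k}G(x_l)$. Conditionally on the history, $\mathbb EZ_t\ge\frac34G(w^t)$. Proposition 1 and $800k\kappa^2\le0.008$ give
$$\mathbb E\Gamma(w^{t+1})-\Gamma(w^t)\le-\tfrac r2\mathbb EZ_t+\tfrac12rk\varepsilon+800\kappa^2rk\big(G(w^t)+k\varepsilon\big)\le-\tfrac r4\mathbb EZ_t+rk\varepsilon.$$
Summing over $t$ and using $Sk\ge K$,
$$\sum_t\mathbb EZ_t\le16K\varepsilon+4Sk\varepsilon\le20Sk\varepsilon.$$

**One candidate.** Since $G(w^0)\le\sqrt{2\beta\Delta}\le K\varepsilon$, every candidate $z$ satisfies $G(z)\le2Sk\varepsilon$. The number of accepted paths stochastically dominates $\mathrm{Bin}(S,3/4)$, so it is below $S/2$ with probability at most $e^{-S/8}$. Using $ke^{-S/16}\le1$ and $Se^{-S/16}\le6$,
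$$\mathbb EG(z)\le\frac2{Sk}\sum_t\mathbb EZ_t+2Sk\varepsilon\, e^{-S/8}\le52\varepsilon,\qquad \mathbb EG(z)^2\le104Sk\varepsilon^2.$$

**Selection.** For the three independent candidates, Markov's inequality gives $\Pr(\min_aG(z_a)>s\varepsilon)\le(52/s)^3$. Integrating,
$$\mathbb E\min_aG(z_a)^2\le3(52\varepsilon)^2.$$
The error $e_a$ of the final gradient estimate at $z_a$ satisfies
$$\mathbb E\|e_a\|^2\le\frac{\delta^2\,\mathbb EG(z_a)^2+\sigma^2/M}{S}\le(104k\delta^2+\kappa^2)\varepsilon^2\le\varepsilon^2.$$
Finally, $G(\hat w)\le\min_aG(z_a)+2\max_a\|e_a\|$. Thus $\mathbb EG(\hat w)^2\le(6\cdot52^2+24)\varepsilon^2\le(128\varepsilon)^2$, which proves (a).

**Part (b).** Replacing $\varepsilon$ by $\varepsilon/128$ changes only constants. Take
$$k=\Big\lfloor\min\Big\{K,\ \lambda,\ \frac{10^{-6}}{d\delta^2},\ \frac{10^{-3}}{\sqrt d\,\nu}\Big\}\Big\rfloor .$$
If $k\ge1$, then $M\ge\lambda/(2k)$, so $dk\kappa^2\le dk\delta^2+2dk^2\nu^2\le10^{-5}$. Part (a) gives the claim.

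If $k=0$, the minimum in the statement of (b) is at least $10^{-6}$, and we use minibatch SGD. Its gradient estimate has variance at most $(\delta^2G^2+\nu^2\varepsilon^2)/m$. Choose the step size $\eta$ by $\eta^{-1}=\beta\big(1+(\delta^2+2\nu^2)/m\big)$. Each round then decreases $\Gamma$ in expectation by at least $\eta G^2/2-\eta\varepsilon^2/4$. A uniformly random iterate from $\lceil4\Delta/(\eta\varepsilon^2)\rceil$ rounds has the required accuracy. ∎

### C Proof of Theorem 3

We may assume $\delta\le1$. Below, $C$ denotes absolute constants and $C_h$ denotes constants depending only on $h$.

We first build a short chain, the *core*, in dimension about $Q$. No single client can cross it, although its mean-square heterogeneity is only about $1/Q$. We then place many cores in sequence on the same coordinates. Each core blocks one of $J$ groups of clients, so the heterogeneity becomes about $1/(JQ)$ and a round crosses at most $J$ cores.

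#### C.1 Building blocks

For a unit vector $u$, define the *reading*
$$y_u(x)=\langle u,x\rangle-\frac{\|x\|^2}{40}=10-\frac{\|x-20u\|^2}{40}.$$
If $\|x\|>44$, the first expression is below $-4$ for every $\|u\|\le1$.

**Lemma 1.** *Let $s\ge0$. If $y_u(x)\le-2$, or if $y_u(x)\le6$ and $s\ge20$, then $\|x-s\nabla y_u(x)\|\ge1$.*

*Proof.* We have $x-s\nabla y_u(x)=(1+s/20)(x-tu)$, where $t=20s/(20+s)\in[0,20)$. If its norm is below $1$, then $y_u(x)>10-(21-t)^2/40$. This exceeds $-2$. If $s\ge20$, then $t\ge10$ and it exceeds $6$. ∎

Fix the following smooth nonnegative functions, bounded together with their first two derivatives. All except $\theta$ are nondecreasing.

- $\theta\le1$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.
- $H$ equals $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$.
- $\Psi$ equals $0$ on $(-\infty,5]$, and equals $1$ exactly on $[6,\infty)$.
- $\Phi$ equals $0$ on $(-\infty,-3]$, and $\Phi'=20$ on $[-2,6]$.
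- $\Upsilon$ equals $0$ on $(-\infty,2]$, and $\Upsilon'$ is a sufficiently large absolute constant on $[3,6]$.

Also put $\chi(s)=s\theta(s)$, so that $|\chi|\le1$.

A *module* is a pair $(g,o)$ of smooth functions on a Euclidean space, with $0\le o\le1$. For $A,\Lambda\ge1$, it is *$(A,\Lambda)$-bounded* if
$$|g|\le A,\quad\|\nabla g\|\le\Lambda\sqrt A,\quad\|\nabla^2g\|\le\Lambda^2,\quad\|\nabla o\|\le\Lambda/\sqrt A,\quad\|\nabla^2o\|\le\Lambda^2/A.$$
It is *steep* if $\|x+\nabla g(x)-\mu\nabla o(x)\|\ge1$ whenever $o(x)<1$ and $\mu\ge0$.

#### C.2 The core

Let $Q=2^L$ with $L\ge1$. The core has coordinate blocks $x_0,\dots,x_L$. Block $j$ contains orthonormal vectors $(e_{j,c})_{c\in\mathbb Z_Q}$. Put $u_j=Q^{-1/2}\sum_ce_{j,c}$ and $y_j=y_{u_j}(x_j)$, and define
$$g=-\sum_{j=0}^L\Psi(y_{j-1})\Phi(y_j),\qquad o=\Psi(y_L).$$
Throughout this subsection, factors $\Psi$ or $\theta$ whose argument has index $-1$ equal $1$.

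Choose sets $E_j\subset\mathbb Z_Q$ of size $2^j$ such that
$$\Big|\sum_{c\in E_j}\omega^c\Big|^2\le CL2^j\qquad\text{for every $Q$-th root of unity }\omega\ne1.$$
A uniformly random subset has this property with positive probability. This follows from Hoeffding's inequality for sampling without replacement, applied to real and imaginary parts, and a union bound.

Let $p_j=2^j/Q$. For each *type* $a\in\mathbb Z_Q$, define
$$s_{j,a}=\frac1{p_j\sqrt Q}\sum_{c\in E_j+a}\langle e_{j,c},x_j\rangle,$$
$$\hat y_j=y_j-p_j\chi(s_{j,a}),\qquad \tilde y_j=y_j-p_j\chi(s_{j,a})\,\theta(s_{j-1,a}),$$
$$g^a=-\sum_{j=0}^L\Psi(\hat y_{j-1})\Phi(\tilde y_j).$$
Thus a client that lacks the vectors indexed by $E_{j-1}+a$ is denied twice as many vectors in the next block.

**Lemma 2.** *The module $(g,o)$ is steep. It and all the modules $(g^a,o)$ are $(A_0,\Lambda_0)$-bounded with $A_0,\Lambda_0^2\le CL$. At every point,*
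$$\frac1Q\sum_a\big(|g^a-g|^2+\|\nabla g^a-\nabla g\|^2\big)\le\frac{CL^2}Q. \tag{5}$$

*Proof.* **Steepness.** If $o<1$, let $j$ be the first index with $y_j<6$. Then $-\partial(g-\mu o)/\partial y_j\ge\Phi'(y_j)$. Lemma 1 applies in block $j$.

**Bounds.** We have $\|\nabla s_{j,a}\|=p_j^{-1/2}$ and $p_j=2p_{j-1}$. Hence $\hat y_j-y_j$ and $\tilde y_j-y_j$ have absolute value at most $p_j\le1$, gradient at most $C\sqrt{p_j}$, and Hessian at most $C$. Each summand of $g$ or $g^a$ vanishes unless its blocks have norm at most $44$. Its value and first two derivatives are therefore bounded by $C$, and the same is true of $o$. Each block occurs in at most two summands, which gives the stated bounds.

**Heterogeneity.** The $j$-th summands of $g^a$ and $g$ differ by at most $Cp_j$ in value and $C\sqrt{p_j}$ in gradient. For $j\ge1$, they agree near $x$ unless
$$|s_{j-1,a}|\le1\quad\text{and}\quad y_{j-1}\ge4.$$
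Let $I_{j,a}$ be the indicator of this condition, with $I_{0,a}=1$. Using $\sum_jp_j\le2$ for the values and the block structure for the gradients,
$$|g^a-g|^2+\|\nabla g^a-\nabla g\|^2\le C\sum_jp_jI_{j,a}.$$

The mean of $s_{j,a}$ over $a$ is $\langle u_j,x_j\rangle$. Parseval's identity and the choice of $E_j$ give
$$\sum_a\big(s_{j,a}-\langle u_j,x_j\rangle\big)^2\le CL\|x_j\|^2/p_j.$$
If $y_j\ge4$, then $\langle u_j,x_j\rangle\ge4$ and $\|x_j\|\le44$. Each type with $|s_{j,a}|\le1$ then contributes at least $9$ to the left side. Hence $p_{j+1}\sum_aI_{j+1,a}\le CL$. Also $p_0\sum_aI_{0,a}=1$. Summing over $j$ proves (5). ∎

#### C.3 Reusing coordinates

Let $(g_p,o_p)$, $1\le p\le b$, be $(A,\Lambda)$-bounded modules on the *same* space $W$. For $b<p\le2b$, set $(g_p,o_p)=(0,1)$. Add $2b$ new blocks $x_p$, each with a unit vector $u_p$ called its *key*, and put $y_p=y_{u_p}(x_p/\sqrt A)$. Define
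$$\alpha_p=\theta\Big(\sum_{l<p}\big(1-\Psi(y_l)\big)\Big)\big(1-H(y_p)\big),$$
$$g=\sum_{p=1}^{2b}\Big[\alpha_p\big(g_p-A\Phi(y_p)\,o_p\big)-A\Upsilon(y_p)\Big],\qquad o=\Psi\Big(\frac3b\sum_{p=1}^{2b}\Psi(y_p)\Big). \tag{6}$$

The support of $\alpha_p$ lies in $\{y_p\le4\text{ and }y_l\ge5\text{ for all }l<p\}$. These closed sets are pairwise disjoint. Moreover, $o=1$ exactly when all $y_p\ge6$. In that case every $\alpha_p$ vanishes in a neighborhood.

**Lemma 3.** *The module (6) is $(A',\Lambda')$-bounded with $A'\le CbA$ and $\Lambda'\le C\Lambda$. It is steep if all the $(g_p,o_p)$ are steep.*

*Proof.* **Bounds.** Each function $1-\Psi(y_l)$ is nonnegative with Hessian at most $C/A$. Its squared gradient is therefore at most $C/A$ times its value. These functions use disjoint blocks, and their sum over $l<p$ is at most $1$ on the support of $\alpha_p$. Thus
$$\|\nabla\alpha_p\|\le C/\sqrt A,\qquad\|\nabla^2\alpha_p\|\le C/A.$$
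By the product rule, $\alpha_p(g_p-A\Phi(y_p)o_p)$ has value, gradient and Hessian bounded by $CA$, $C\Lambda\sqrt A$ and $C\Lambda^2$. Near any point, at most one of these terms is nonzero.

The corresponding bounds for $A\sum_p\Upsilon(y_p)$ are $CbA$, $C\sqrt{bA}$ and $C$. Finally, $\|\nabla o\|\le C/\sqrt{bA}$ and $\|\nabla^2o\|\le C/(bA)$.

**Steepness.** Suppose $o<1$, and let $p$ be the first index with $y_p<6$. Put $s=-A^{-1}\partial(g-\mu o)/\partial y_p$ and $x'=x_p/\sqrt A$. Block $p$ of $x+\nabla g-\mu\nabla o$ equals $\sqrt A\,\big(x'-s\nabla y_{u_p}(x')\big)$.

If $y_p\ge3$, then $s\ge\Upsilon'(y_p)-C\ge20$, where $C$ does not depend on $\Upsilon$. Lemma 1 applies.

If $y_p<3$, then locally $\alpha_p=1$ and all other $\alpha_l$ vanish. When $o_p=1$, we have $s\ge\Phi'(y_p)$, and Lemma 1 applies again. When $o_p<1$, the component in $W$ is $x_W+\nabla g_p-A\Phi(y_p)\nabla o_p$. Its norm is at least $1$ because $(g_p,o_p)$ is steep. ∎

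#### C.4 The instance

Starting from cores, apply (6) recursively $h$ times. All copies at a given level share their coordinates, but each copy has its own independent, uniformly random frames or keys. Call all these frame vectors and keys *hidden vectors*.

Let $Q'=Q$ for a core block and $Q'=1$ for a key block. Give each block dimension $\lceil C_hQ'\ell\rceil$, and pad the space to dimension $d$.

Number the $b^h$ cores lexicographically. Let $(g,o)$ be the top module, and put $F=\frac12\|x\|^2+g$.

Assign labels $(\gamma,a)\in\{1,\dots,J\}\times\mathbb Z_Q$ to the clients as evenly as possible. If $n\ge JQ$, each label has frequency at most $2/(JQ)$. For a client with label $(\gamma,a)$, obtain $f_i$ from $F$ by using the type-$a$ version of every core whose number is congruent to $\gamma$ modulo $J$. No output function $o$ changes.

By Lemmas 2 and 3, each $f_i$ is $\beta_0$-smooth with $\beta_0\le C_hL$, and $\Gamma(0)-\inf\Gamma\le C_hLb^h$.

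Near any point, at most one core contributes to the differences $f_i-F$. Its contribution is multiplied by a product of $h$ functions $\alpha_p$. This product is independent of $i$, lies in $[0,1]$, and has gradient at most $Ch$. Therefore (5) gives
$$\frac1n\sum_i\|\nabla f_i-\nabla F\|^2\le\frac{C_hL^2}{JQ}\le\frac{\delta^2}4,\qquad\text{where }J:=\Big\lceil\frac{4C_hL^2}{\delta^2Q}\Big\rceil. \tag{7}$$

Where $o=1$, all the $f_i$ agree locally. Where $o<1$, steepness gives $\|\nabla F\|\ge1$, so (7) yields
$$\|\nabla\Gamma\|\ge1/2. \tag{8}$$
The variance of the client gradients is at most the left side of (7). Hence Assumption 1 holds everywhere.

#### C.5 What one round reveals

Give each hidden vector a *rank*. A vector of core $q$ has rank $q$. In (6), key $p\le b$ has the largest rank occurring in submodule $p$, and the keys $p>b$ have the rank of key $b$.

A hidden vector $e$ is *faint* at $x$ if
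$$|\langle e,x_{\rm block}\rangle|<\frac{1+\|x_{\rm block}\|}{100\sqrt{Q'}},$$
where $x_{\rm block}$ is the part of $x$ in the block containing $e$. A faint key has reading below $1$.

**Lemma 4.** *Let client $i$ have label $(\gamma,a)$, and let $q\le b^h$ satisfy $q\equiv\gamma\pmod J$. Let $\mathcal S$ consist of all vectors of rank below $q$, together with the vectors $e_{j,c}$ of core $q$ with $c\notin E_j+a$. There is a smooth function $f_i^{\mathcal S}$, determined by the vectors in $\mathcal S$, that equals $f_i$ on the open set where all other hidden vectors are faint.*

*Proof.* We show by induction that, on this set, every module containing core $q$ has $o=0$ and a potential given by a smooth formula involving only $\mathcal S$.

Consider core $q$ first. Faintness gives $|s_{j,a}|<1/2$ whenever $\|x_j\|\le44$. Let $y_j^\circ=y_j-p_js_{j,a}$. This is the reading with the vectors indexed by $E_j+a$ deleted, so it involves only $\mathcal S$. We have
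$$g^a=-\sum_j\Psi(y_{j-1}^\circ)\Phi(y_j^\circ).$$
Indeed, corresponding summands agree if their blocks have norm at most $44$, and both vanish otherwise. Since $E_L=\mathbb Z_Q$, all vectors of block $L$ are faint. Thus $y_L<1$ and $o=0$.

Now suppose that core $q$ lies in submodule $p\le b$ of (6). The keys $p,\dots,2b$ are faint, so $H$, $\Psi$ and $\Upsilon$ vanish at their readings. Hence $\alpha_l=0$ for $l>p$, and $o=0$. By induction $o_p=0$, so term $p$ reduces to $\alpha_pg_p$, where $\alpha_p$ involves only earlier keys. The earlier terms involve only vectors of rank below $q$. ∎

**Lemma 5.** *Suppose $TJ<b^h\le K$. The output of any $T$-round algorithm satisfies $\|\nabla\Gamma(\hat w)\|\ge1/2$ with probability at least $1/2$.*

*Proof.* We may let all clients participate and see the full transcript of earlier rounds. Fix the algorithm's random seed.

Consider an ideal execution. In round $t$, a client with label $(\gamma,a)$ receives values and gradients of $f_i^{\mathcal S}$ from Lemma 4, with $q=(t-1)J+\gamma$. This set $\mathcal S$ contains every vector of rank at most $(t-1)J$ and no vector of rank above $tJ$. By induction, each query point is a function of the vectors in its own set $\mathcal S$. To the output we assign the set of all vectors of rank at most $TJ$, which determines it.

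Given the vectors in $\mathcal S$, any other hidden vector is uniform on the unit sphere of a subspace of dimension $D\ge(C_h\ell-1)Q'$. The spherical cap bound
$$\Pr\big(|\langle e,x\rangle|>\tau\|x\|\big)\le2e^{-D\tau^2/2}$$
with $\tau=1/(100\sqrt{Q'})$ bounds the probability that it is not faint. There are at most $Kn\lambda+1$ points and at most $3hKd$ hidden vectors. For a large enough constant in the block dimensions, a union bound shows that all the required vectors are faint with probability at least $1/2$.

On this event, Lemma 4 shows, query by query, that the ideal and real executions coincide. Key $b$ of the top module has rank $b^h>TJ$, so it is faint at the output. Hence $o(\hat w)<1$, and (8) applies. ∎

#### C.6 Choice of parameters

Replace $f_i$ by
$$w\mapsto\frac{16\beta_0\varepsilon^2}\beta\,f_i\Big(\frac{\beta w}{4\beta_0\varepsilon}\Big).$$
This makes every client $\beta$-smooth, preserves Assumption 1, and multiplies gradients by $4\varepsilon$. The gap is at most $C_hL^2b^h\varepsilon^2/\beta$. It is at most $\Delta$ for
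$$b=\big\lfloor\big(K/(C_hL^2)\big)^{1/h}\big\rfloor.$$

Let $Q$ be the largest power of two not exceeding $\min\{d/(C_h'\ell^2),\,2/\delta^2\}$, with $C_h'$ sufficiently large. Take the constant in (2) larger still. Then $Q\ge2$ and $L\le\log_2d\le2\ell$. Also $JQ\le C_hL^2/\delta^2\le n$, and the dimension used is at most
$$C_h\ell\big((L+1)Q+2bh\big)\le d.$$

If $b=0$, then $K\le C_h\ell^2$, and the theorem is trivial. Suppose $b\ge1$. If $TJ<b^h$, Lemma 5 gives $\mathbb E\|\nabla\Gamma(\hat w)\|^2\ge2\varepsilon^2$ on the random instance, and hence on some fixed instance. A successful algorithm therefore has
$$T\ge\frac{b^h}J\ge\frac{K\delta^2Q}{C_hL^4}\ge\frac{\min\{1,d\delta^2\}\,K}{C_h\,\ell^6}.\qquad∎$$
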